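\documentclass[aps,physrev,onecolumn,nofootinbib,amsmath,amssymb]{revtex4-2}
\usepackage{braket}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\Nd}{N_{\mathrm{diag}}}

\begin{document}

\title{A short proof for quantum state tomography with auxiliary systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum state tomography recovers a density matrix from measurements on many copies of a state. Zhao, Zhang, Zhang, Yu and Yin showed that two measurement settings suffice when auxiliary bits control a circuit of phase gates. Their central theorem states that, if the Gate Matrix describing the circuit is linearly independent, every off-diagonal parameter can be isolated by summing outcome probabilities. Its proof compares the parameters in pairs through a long case analysis. This work gives a half-page proof that uses one Pauli operator. The phase multiplying $\rho_{xy}$ in the probability equations is the measured eigenvalue of $X^xZ^bX^y$, and linear independence means that $b$ is uniformly random. This operator averages to $|x\rangle\langle y|$ and its square averages to zero, which proves the theorem. The argument covers every linearly independent Gate Matrix, with quantum or classical auxiliary bits. We also prove the converse and recover the sampling complexities $O(d^2/\varepsilon)$ in squared Frobenius norm and $O(d^3/\varepsilon^2)$ in trace distance.
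\end{abstract}

\maketitle

\section{Introduction}

As quantum processors grow, characterizing the states they prepare becomes more expensive. A state of $n$ qubits is a density matrix of dimension $d=2^n$,
\begin{equation}
\rho=\sum_{x,y\in\F_2^n}\rho_{xy}\ket{x}\bra{y},\qquad \rho_{xy}=\alpha_{xy}+i\beta_{xy},
\end{equation}
and quantum state tomography is the task of estimating its entries. The computational basis gives the diagonal. The difficulty lies in the other entries, for which local Pauli tomography uses $3^n$ settings.

Zhao, Zhang, Zhang, Yu and Yin~\cite{Zhao} obtain all off-diagonal entries from one setting, in a method named Auxiliary-Correlated Quantum State Tomography (ACQST). Auxiliary bits control $S$ and CZ gates according to an array called the Gate Matrix. Their main theorem says that a linearly independent Gate Matrix gives \emph{Self-Retaining Cancellation}: for each $x\ne y$, the outcomes fall into four classes of probabilities $\frac14\pm\frac12\alpha_{xy}$ and $\frac14\pm\frac12\beta_{xy}$. The reconstruction algorithm and its error bounds rest on this statement. The proof, in Appendix~B of Ref.~\cite{Zhao}, examines how each entry contributes to the sums selected for every other entry. It passes through three cancellation conditions, a table of sixteen cases, a classification of the entries and several decompositions of their phases.

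Closely related results are known for particular circuits. With $n$ auxiliary bits, the circuit measures in mutually unbiased bases (MUBs)~\cite{WF,BBRV}. For a complete set of MUBs, Morris and Daki\'c~\cite{MD} showed that each off-diagonal entry is the mean of a phase computed from the outcome. This is the closest earlier statement, and its proof takes the MUB reconstruction formula as an input. Zhang, Liu and Zhou~\cite{ZLZ} realized MUBs with $S$, CZ and Hadamard gates and expanded the measurement channel in Pauli operators. The circuit in which all gates are drawn independently was analyzed by Park, Teo and Jeong~\cite{PTJ} and, through its two-copy moment operator, by Zhang \emph{et al.}~\cite{Phase}. Roy and Scott~\cite{RS} computed such moments for related bases by character sums. These methods can be adapted to other Gate Matrices, but they work by first determining the whole measurement channel.

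This work proves the theorem one entry at a time, by asking which observable the four classes measure. The answer is a single Pauli operator $W$, normalized by $W\ket{y}=\ket{x}$. The theorem then reduces to
\begin{equation}
\E W=\ket{x}\bra{y},\qquad \E W^2=0 .
\label{eq:idea}
\end{equation}
The other entries of $\rho$ never appear, so there are no cross terms to cancel. The proof has no case distinctions and uses no result on MUBs or designs. The normalization of $W$ also removes the need to evaluate the phases produced by the circuit.

Two ingredients are known. The rule for moving Pauli operators through the circuit belongs to the stabilizer formalism~\cite{Got}, and appears for circuits of this form in Refs.~\cite{ZLZ,Can}. The first identity in Eq.~\eqref{eq:idea} is the Pauli expansion of a matrix unit. Lee, Jiang and Sharma use it to estimate one preselected entry by single-qubit measurements, in Eq.~(4) of Ref.~\cite{LJS}. Our contribution is to identify the class label of ACQST with the eigenvalue of $W$, and to obtain all four probabilities from $W$ and $W^2$. Both ingredients are derived below.

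Section~\ref{sec:theory} explains the principle and states the results, and Sec.~\ref{sec:procedure} applies them to the measured counts. Appendix~\ref{app:A} proves the error bounds. Appendix~\ref{app:B} contains the complete proof of the main theorem and of its converse. Appendix~\ref{app:C} constructs the Gate Matrices.

\section{Theoretical Basis and Circuits of the Method}\label{sec:theory}

\subsection{Principle of the Method}

Bit strings are added modulo $2$, and we write $X^u=\bigotimes_kX^{u_k}$ and $Z^b=\bigotimes_kZ^{b_k}$. When the $n_f$ auxiliary bits have the value $f\in\F_2^{n_f}$, the system undergoes
\begin{equation}
U_f=H^{\otimes n}D_f ,
\end{equation}
where $D_f$ is a product of CZ gates and gates $S=\operatorname{diag}(1,i)$. The system is then read out in the computational basis, with result $q$, and $f$ is recorded.

The auxiliary register starts independently of the system, in any state with uniform diagonal. This includes qubits in $\ket{+}$, fair classical bits and any combination of the two. Since the joint unitary is $\sum_fU_f\otimes\ket{f}\bra{f}$, all these choices give
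\begin{equation}
P(q,f)=2^{-n_f}\bra{q}U_f\rho U_f^\dagger\ket{q}.
\label{eq:born}
\end{equation}
Every entry of $U_f$ is $d^{-1/2}$ times a power of $i$. Expanding $\rho$ therefore yields the probability equations of Ref.~\cite{Zhao},
\begin{equation}
P(q,f)=\frac{1}{2^{n+n_f}}\Bigl[1+2\operatorname{Re}\sum_{x>y}\rho_{xy}L_{xy}(q,f)\Bigr],
\qquad
L_{xy}(q,f)=\frac{\bra{q}U_f\ket{x}}{\bra{q}U_f\ket{y}} .
\label{eq:prob}
\end{equation}

Fix $x\ne y$. The equation of an outcome contains $+\alpha_{xy}$, $-\alpha_{xy}$, $+\beta_{xy}$ or $-\beta_{xy}$ according as $L_{xy}$ equals $1$, $-1$, $-i$ or $i$. Let $P_1,P_2,P_3,P_4$ be the total probabilities of these four classes, in that order. Self-Retaining Cancellation is the property that, for all states $\rho$ and all $x\ne y$,
\begin{equation}
P_{1,2}=\frac14\pm\frac12\alpha_{xy},\qquad P_{3,4}=\frac14\pm\frac12\beta_{xy}.
\label{eq:four}
\end{equation}

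The two-qubit example of Ref.~\cite{Zhao} shows where this property comes from. There $D_f=(S^{f_1}\otimes S^{f_2})\,\mathrm{CZ}^{f_1+f_2}$. For $x=01$ and $y=00$, the label $L_{xy}=(-1)^{q_2}i^{f_2}$ is the measured eigenvalue of the following operator:
\begin{equation}
\begin{array}{c|cccc}
f_1f_2&00&10&01&11\\\hline
W&\ I\otimes X\ &\ Z\otimes X\ &\ Z\otimes XZ\ &\ I\otimes XZ
\end{array}
\end{equation}
The first two operators square to $I$ and the last two to $-I$, so $L_{xy}$ is real with probability $\frac12$. The four operators average to $\ket{01}\bra{00}$, so $L_{xy}$ has mean $\alpha_{xy}-i\beta_{xy}$. These two facts give Eq.~\eqref{eq:four}. The general proof is the same.

Equation~\eqref{eq:four} determines the accuracy of the method. Spend $\Nd\ge1$ copies on the computational basis, and estimate the diagonal by the observed frequencies. Spend $M\ge1$ copies on the circuit, and let $N_1,\dots,N_4$ be the counts of the four classes. Reference~\cite{Zhao} considers a frequency estimator and a ratio estimator,
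\begin{equation}
\hat\alpha_{xy}=\frac{N_1-N_2}{M},\qquad
\tilde\alpha_{xy}=\frac{N_1}{N_1+N_2}-\frac12 ,
\label{eq:est}
\end{equation}
with $\tilde\alpha_{xy}=0$ if $N_1+N_2=0$. The estimators of $\beta_{xy}$ use $N_3,N_4$ in the same way. Denote the resulting Hermitian matrices by $\hat\rho$ and $\tilde\rho$.

\begin{proposition}\label{prop:error}
Assume Eq.~\eqref{eq:four}. Then $\hat\rho$ is unbiased, each $\hat\alpha_{xy}$ and $\hat\beta_{xy}$ with $x\neq y$ has variance at most $1/(2M)$, and
\begin{equation}
\E\|\hat\rho-\rho\|_F^2\le\frac{1-1/d}{\Nd}+\frac{d^2-d}{M}.
\label{eq:frob}
\end{equation}
If $N$ copies are divided in the ratio $\Nd:M=1:d$, then
\begin{equation}
\E\|\hat\rho-\rho\|_F^2\le\frac{d^2+d-1-1/d}{N},\qquad
\E\,\tfrac12\|\hat\rho-\rho\|_1\le\frac12\sqrt{\frac{d^3+d^2-d-1}{N}} .
\label{eq:opt}
\end{equation}
The ratio estimator satisfies, with an absolute implied constant,
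\begin{equation}
\E\tilde\alpha_{xy}=(1-2^{-M})\alpha_{xy},\qquad
\operatorname{Var}\tilde\alpha_{xy}=\frac{1-4\alpha_{xy}^2}{2M}+O(M^{-2}),
\label{eq:ratio}
\end{equation}
and likewise for $\beta_{xy}$. The squared Frobenius bounds hold for $\tilde\rho$ with an extra factor $1+6/M$, and the trace distance bound holds with the square root of this factor.
\end{proposition}

The proof is given in Appendix~\ref{app:A}. Equations~\eqref{eq:frob} and~\eqref{eq:opt} are the bounds of Ref.~\cite{Zhao}, with the same constants. They are derived there for the ratio estimator in a large-$M$ approximation, and the factor $1+6/M$ controls that approximation.

\subsection{Circuit Structure and the Gate Matrix}

A \emph{Gate Matrix} is a symmetric $n\times n$ array of subsets $G_{kl}\subseteq\{1,\dots,n_f\}$. Each auxiliary bit in $G_{kk}$ controls an $S$ gate on qubit $k$. For $k<l$, each auxiliary bit in $G_{kl}$ controls a CZ gate on qubits $k$ and $l$. The product of the active gates is $D_f$. Reference~\cite{Zhao} usually takes $G_{kk}=\{k\}$, but we do not need this convention.

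We identify each $G_{kl}$ with its indicator vector in $\F_2^{n_f}$. Adding the rows selected by $u\in\F_2^n$ produces $n$ vectors,
\begin{equation}
g_l(u)=\sum_{k=1}^nu_kG_{kl}\in\F_2^{n_f},\qquad l=1,\dots,n.
\end{equation}
As in Ref.~\cite{Zhao}, the Gate Matrix is called \emph{linearly independent} if $g_1(u),\dots,g_n(u)$ are linearly independent over $\F_2$ for every $u\ne0$.

\begin{theorem}\label{thm:main}
For any Gate Matrix, the following are equivalent.
\begin{enumerate}
\item[(i)] The Gate Matrix is linearly independent.
\item[(ii)] Self-Retaining Cancellation, Eq.~\eqref{eq:four}, holds.
\item[(iii)] The outcome distributions of the circuit and of the computational basis together determine every state.
\end{enumerate}
\end{theorem}

The implication (i)$\Rightarrow$(ii) is the main theorem of Ref.~\cite{Zhao}. The implication (iii)$\Rightarrow$(i) adds that no other processing of the data can succeed when the condition fails. Both are proved in Appendix~\ref{app:B}.

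Linear independence requires $n_f\ge n$. Reference~\cite{Zhao} gives three general families, the smallest taken from Ref.~\cite{ZLZ}. Appendix~\ref{app:C} obtains all three from one product formula.

\begin{proposition}\label{prop:exist}
For every $n$, there are linearly independent Gate Matrices with $G_{kk}=\{k\}$ and with $n_f=n(n+1)/2$, $n_f=2n-1$ and $n_f=n$. In the first two families every entry consists of a single index.
\end{proposition}

\section{Processing of the Measured Counts}\label{sec:procedure}

\subsection{Density Matrix Reconstruction}

The proof does not evaluate $L_{xy}$, but an implementation must. Let $a_{kl}$ be the number of indices $r\in G_{kl}$ with $f_r=1$. Then $D_f\ket{x}=i^{x^{T}ax}\ket{x}$, where the exponent is computed over the integers. Hence
\begin{equation}
L_{xy}(q,f)=(-1)^{q\cdot(x+y)}\,i^{\,x^{T}ax-y^{T}ay}.
\end{equation}
For each $x>y$, one sorts the same $M$ outcomes by this value and applies Eq.~\eqref{eq:est}. These are the classes that the algorithm of Ref.~\cite{Zhao} computes with binary masks.

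\subsection{Purity}

The identity behind the first purity method of Ref.~\cite{Zhao} follows from Eq.~\eqref{eq:four} in one step. That equation gives $\E L_{xy}=\overline{\rho_{xy}}$. Multiplying Eq.~\eqref{eq:prob} by $P(q,f)$ and summing over the outcomes, we find
\begin{equation}
2^{n+n_f}\sum_{q,f}P(q,f)^2=1+\sum_{x\ne y}|\rho_{xy}|^2=1+\trace\rho^2-\sum_x\rho_{xx}^2 .
\end{equation}
Thus the collision probabilities of the two settings determine the purity. The variance estimates for purity in Ref.~\cite{Zhao} are separate from the main theorem and are not treated here.

\section{Conclusion}

For each pair $x\ne y$, a run of the ACQST circuit measures the Pauli operator $X^xZ^bX^y$. Linear independence of the Gate Matrix makes $b$ uniform for every pair. Averaging this operator and its square gives Self-Retaining Cancellation, and the error bounds follow from elementary variance calculations. When linear independence fails, some Pauli operator is never measured and tomography is impossible.

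The smallest $n_f$ that allows a single index in every entry, a question raised in Ref.~\cite{Zhao}, is not determined here. By Theorem~\ref{thm:main}, its answer does not depend on the reconstruction algorithm.

\appendix

\section{Proof of the error bounds}\label{app:A}

Fix $x\ne y$ and drop the subscripts. By Eq.~\eqref{eq:four}, $\hat\alpha$ is the average of $M$ independent variables with values in $\{0,\pm1\}$, mean $\alpha$ and second moment $\frac12$. Its variance is $(\frac12-\alpha^2)/M\le1/(2M)$, and the same holds for $\hat\beta$. Each of the $d^2-d$ off-diagonal entries therefore contributes at most $1/M$ to the mean squared Frobenius error. The diagonal contributes
\begin{equation}
\sum_x\frac{\rho_{xx}(1-\rho_{xx})}{\Nd}\le\frac{1-1/d}{\Nd}.
\end{equation}
This proves Eq.~\eqref{eq:frob}. Substituting $\Nd=N/(d+1)$ and $M=dN/(d+1)$ gives the first bound in Eq.~\eqref{eq:opt}. The second follows from $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_F$ and Jensen's inequality.

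For the ratio estimator we condition on $K=N_1+N_2$, as in Appendix~A of Ref.~\cite{Zhao}. The variable $K$ is binomial with parameters $(M,\frac12)$. Given $K$, the count $N_1$ is binomial with parameters $(K,\frac12+\alpha)$. Hence $\E\tilde\alpha=(1-2^{-M})\alpha$, and
\begin{equation}
\E(\tilde\alpha-\alpha)^2=\Bigl(\frac14-\alpha^2\Bigr)h+2^{-M}\alpha^2,
\qquad h=\sum_{k=1}^M\frac{\Pr(K=k)}{k}.
\label{eq:mse}
\end{equation}
For $k\ge1$ we have $0\le\frac1k-\frac1{k+1}\le\frac{3}{(k+1)(k+2)}$. The binomial theorem gives
\begin{equation}
\E\frac1{K+1}=\frac{2-2^{-M}}{M+1},\qquad
\E\frac1{(K+1)(K+2)}\le\frac4{(M+1)(M+2)} .
\end{equation}
Consequently
\begin{equation}
\frac{2-2^{-M}}{M+1}-2^{-M}\le h\le\frac2M+\frac{12}{M^2}.
\end{equation}
Subtracting the squared bias $4^{-M}\alpha^2$ from Eq.~\eqref{eq:mse} now proves Eq.~\eqref{eq:ratio}. Also $h\ge\Pr(K=1)\ge2^{-M}$, so the mean squared error in Eq.~\eqref{eq:mse} is at most $h/4\le(1+6/M)/(2M)$. Summing over the entries as before completes the proof of Proposition~\ref{prop:error}.\hfill$\square$

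Some correction at finite $M$ is necessary. For $\alpha=0$ and $M=4$, the variance of $\tilde\alpha$ is $103/768$, which exceeds $1/(2M)=96/768$.

\section{Proof of the main theorem}\label{app:B}

The symbol $\propto$ denotes equality up to a scalar of modulus one.

\subsection{Linear Independence Implies Cancellation}

Fix $x\ne y$ and put $u=x+y\ne0$. For each $f$, define $b=b(u,f)\in\F_2^n$ and a Pauli operator $W$ by
\begin{equation}
b_l=g_l(u)\cdot f,\qquad W=X^xZ^bX^y .
\end{equation}

\emph{Step 1: the circuit measures $W$, and the result is $L_{xy}$.}
We have $HZH=X$, $S^\dagger XS\propto XZ$ and $\mathrm{CZ}_{kl}X_k\mathrm{CZ}_{kl}=X_kZ_l$, and diagonal gates commute with every $Z_l$. Thus $U_f^\dagger Z_kU_f\propto X_k\prod_lZ_l^{G_{kl}\cdot f}$. Multiplying over the $k$ with $u_k=1$ gives
\begin{equation}
U_f^\dagger Z^uU_f\propto X^uZ^b\propto W .
\label{eq:conj}
\end{equation}
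So $U_fWU_f^\dagger$ is diagonal, that is, $\bra{q}U_fW=\lambda_q\bra{q}U_f$ for some scalars $\lambda_q$. Apply both sides to $\ket{y}$. Since $W\ket{y}=\ket{x}$, we get $\lambda_q=L_{xy}(q,f)$. By Eq.~\eqref{eq:born},
\begin{equation}
\E L_{xy}^{\,j}=\E_f\sum_q\bra{q}U_fW^j\rho\,U_f^\dagger\ket{q}=\trace\bigl(\rho\,\E_fW^j\bigr),\qquad j=1,2.
\label{eq:moments}
\end{equation}

\emph{Step 2: average over $f$.}
The linear map $f\mapsto b$ has rows $g_1(u),\dots,g_n(u)$. By (i) it is onto, so $b$ is uniform on $\F_2^n$. Therefore $\E_fZ^b=\bigl(\frac{I+Z}{2}\bigr)^{\otimes n}=\ket{0}\bra{0}$. Moreover $W^2=(-1)^{b\cdot u}I$, and this sign is unbiased because $u\ne0$. Hence
\begin{equation}
\E_fW=\ket{x}\bra{y},\qquad \E_fW^2=0 .
\end{equation}
Equation~\eqref{eq:moments} now reads
\begin{equation}
(P_1-P_2)-i(P_3-P_4)=\alpha_{xy}-i\beta_{xy},\qquad (P_1+P_2)-(P_3+P_4)=0 .
\end{equation}
Since the four probabilities sum to one, this is Eq.~\eqref{eq:four}.\hfill$\square$

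\subsection{The Converse}

If (ii) holds, the circuit determines the off-diagonal entries and the computational basis determines the diagonal. This gives (iii).

Suppose that (i) fails. Then for some $u\ne0$ the map $f\mapsto b(u,f)$ misses a vector $c$. Let $Q\propto X^uZ^c$ be Hermitian. Equation~\eqref{eq:conj} did not use (i), and $U_fZ^vU_f^\dagger=X^v$ for every $v$. Therefore
\begin{equation}
U_fQU_f^\dagger\propto Z^uX^{c+b(u,f)} .
\end{equation}
This operator has zero diagonal for every $f$, because $c+b(u,f)\ne0$. The operator $Q$ also has zero diagonal, because $u\ne0$. The two orthogonal states $(I\pm Q)/d$ thus give identical distributions in both settings, and (iii) fails.\hfill$\square$

\section{Construction of Gate Matrices}\label{app:C}

We use the standard link between symmetric binary matrices and multiplication in fields or polynomial rings~\cite{BBRV,ZLZ,Can,YZ}. Let $\theta_1,\dots,\theta_n$ be linearly independent elements of a commutative $\F_2$-algebra without zero divisors. Choose a basis for the span of the products $\theta_k\theta_l$, and let $G_{kl}$ be the coordinate vector of $\theta_k\theta_l$. For nonzero $u,v\in\F_2^n$, the sum $\sum_lv_lg_l(u)$ is the coordinate vector of
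\begin{equation}
\Bigl(\sum_ku_k\theta_k\Bigr)\Bigl(\sum_lv_l\theta_l\Bigr)\ne0 .
\end{equation}
Hence $G$ is linearly independent. The three families come from the following choices.
\begin{enumerate}
\item Take $\theta_k=t_k$ in $\F_2[t_1,\dots,t_n]$, with the monomial basis. Then $n_f=n(n+1)/2$.
\item Take $\theta_k=t^{k-1}$ in $\F_2[t]$, with the monomial basis. Then $n_f=2n-1$.
\item Take a basis $\theta_1,\dots,\theta_n$ of $\F_{2^n}$. Squaring is an $\F_2$-linear bijection, so the $\theta_k^2$ also form a basis, and we use it for the coordinates. Then $n_f=n$.
\end{enumerate}
In each case, listing $\theta_1^2,\dots,\theta_n^2$ first in the basis gives $G_{kk}=\{k\}$. In the first two cases every product is a basis element, so every entry is a single index. This proves Proposition~\ref{prop:exist}.\hfill$\square$

The first two circuits contain $n(n+1)/2$ controlled gates. These gates commute, each acts on at most three wires, and each wire meets at most $n$ of them. Greedy scheduling places them in at most $3n$ layers, which gives the $O(n^2)$ size and $O(n)$ depth stated in Ref.~\cite{Zhao}.

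\end{document}
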